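# Block Designs with the Optimal Stopping-Distance Exponent for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the recovery of a sparse signal by iterative peeling when the projection matrix is supported on a Balanced Incomplete Block Design (BIBD) with $m$ points, block size $K$ and index $\lambda$. The sparsity that can be guaranteed for every support is determined by the stopping distance of the design. We prove that for fixed $K\ge5$ and $\lambda\ge1$, and all large $m$ satisfying the necessary divisibility conditions, the largest stopping distance of a BIBD is $m^{(K-4)/(K-2)+o(1)}$. No matrix of the same size and column weight has a larger exponent. With random phases on such a design, peeling recovers each real signal below this sparsity from noiseless samples with probability one. The proof is an existence argument based on absorbers in which every change of state moves a large number of blocks.**

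***Index Terms*—Compressed Sensing, block designs, stopping sets, absorption**

## I. Introduction

In Compressed Sensing (CS), a $k$-sparse signal $x\in\mathbb R^n$ is recovered from $m$ samples $y=Px$. Abdolhosseini Moghadam and Radha [1] proposed the CRISP framework, in which $P$ has $K$ random complex entries per column. Their solver repeatedly finds a sample that depends on a single non-zero coefficient, and subtracts that coefficient. They analyzed its average behavior, and suggested that supporting $P$ on a BIBD should improve its performance.

In this paper we ask what a BIBD can guarantee for *every* support. Peeling stalls exactly when the support contains a *stopping set*: a non-empty set of columns that meets no row exactly once [2]. The smallest size of such a set is the *stopping distance*.

For $\lambda=1$ the design axioms give stopping distance at least $K+1$ [3], and Steiner triple systems always have stopping sets of bounded size [4]. Wilson's theorem [5] provides designs of all large admissible orders, but says nothing about stopping sets. High-girth designs [6], [7] show that for $K\ge4$ the stopping distance can exceed any constant; see [8] for partial designs. The random designs of [9] use each possible block with probability at most about $m^{-(K-6)/2}$, whereas a direct union bound over stopping sets needs less than $m^{-K/2}$. To our knowledge, no polynomial lower bound was known for any fixed $K$.

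We determine the exponent: it is $(K-4)/(K-2)$ for every $K\ge5$. The upper bound follows from the hypergraph Moore bound [10], [11], and our contribution is the construction.

The difficulty is that a *trade*, meaning a set of blocks that can be replaced by entirely different blocks covering the same pairs, is always a stopping set. The usual way to complete a partial design is to switch small trades, so it creates the very objects that must be avoided. We start from the absorber of Delcourt and Postle [12] and, as in [7], [9], replace each of its blocks by a two-state gadget. The new step is to connect these gadgets to large *modules*. A module accommodates every combination of states, yet has no small stopping set. Its design draws on Montgomery's robustly matchable graphs [13] and Spielman's cascaded expander codes [14].

Section II states the results. Section III constructs the gadgets, and Section IV analyzes them and completes the design. Section V concludes the paper.

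## II. Block Design Projection Matrices

### A. The Stopping Distance

An $(m,n,K,\lambda)$-BIBD is a collection of $n$ blocks, each a $K$-subset of $m$ points, that covers every pair exactly $\lambda$ times. Thus $n=\lambda m(m-1)/(K(K-1))$. Points index the rows of the projection matrix and blocks index its columns. We call $m$ *admissible* if $K-1$ divides $\lambda(m-1)$ and $K(K-1)$ divides $\lambda m(m-1)$. Put

$$\gamma=\frac{K-4}{K-2}.$$

**Theorem 1.** *Fix $K\ge5$, $\lambda\ge1$ and $\varepsilon>0$. For every sufficiently large admissible $m$ there is an $(m,n,K,\lambda)$-BIBD with no stopping set of size at most $m^{\gamma-\varepsilon}$.*

The exponent cannot be improved, even without the design property.

**Proposition 1.** *Fix $K\ge5$. Every matrix with $m$ rows and $\Omega(m^2)$ columns of weight $K$ has a stopping set of size $O(m^\gamma\log^3m)$.*

*Proof.* Two columns with the same support form a stopping set, so assume the supports are distinct. By [11], a $K$-uniform hypergraph on $m$ points with at least $C_Km(m/r)^{K/2-1}\log m$ edges contains a non-empty set of $O(r\log m)$ edges covering each point an even number of times. Take $r=\lceil m^\gamma\log^2m\rceil$. ■

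For $K=3,4$ the same argument gives a polylogarithmic bound, so polynomial growth requires $K\ge5$.

The support of any linear dependence among the columns is a stopping set. Hence Theorem 1 and the preceding proof also show that the largest minimum distance of a binary code whose parity-check matrix is such a BIBD is $m^{\gamma+o(1)}$.

### B. The Peeling Solver

Following [1], replace each one in the incidence matrix by $e^{\mathrm i\phi}$, with independent uniform $\phi\in[0,\pi)$. The solver looks for a non-zero sample whose phase agrees, modulo $\pi$, with an entry of its row. It then recovers the corresponding coefficient and subtracts its contribution.

**Proposition 2.** *For the designs of Theorem 1, each fixed real signal with $k\le m^{\gamma-\varepsilon}$ non-zero coefficients is recovered with probability one. If the phases of each row are stored in sorted order, this takes $O(m+k\log m)$ exact operations.*

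*Proof.* Consider the restriction of $x$ to any subset of its support, and a row containing at least two of these coefficients. For each entry $l$ of the row, $\sum_{j\ne l}x_j\sin(\phi_j-\phi_l)$ is almost surely non-zero. There are finitely many cases, so almost surely the test accepts exactly the rows containing one remaining coefficient. Such a row exists until the signal is exhausted. After one scan of $y$, the solver needs $O(k)$ binary searches. ■

## III. The Construction

Throughout, $q=K-1\ge4$, $0<\varepsilon<1/10$, and $N=m^{\gamma-\varepsilon}$. The points of the design are $\mathbb Z_m$. Implied constants depend only on $K$ and $\lambda$.

A graph is *divisible* if its degrees are multiples of $K-1$ and its number of edges is a multiple of $\binom K2$. We use the following result.

**Theorem A** (Delcourt and Postle [12]). *There is $C=C(K)$ with the following property. Let $X$ be a graph on $m$ points with maximum degree at most $\Delta$, where $\sqrt m\log m\le\Delta\le m/C$. Then there are a graph $A$ on the same points, edge-disjoint from $X$ and of maximum degree at most $C\Delta$, and a family $\mathcal F$ of $K$-cliques of $X\cup A$, such that:*

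- *every edge lies in at most $C$ members of $\mathcal F$;*
- *for every divisible $L\subseteq X$, some subfamily of $\mathcal F$ partitions the edges of $L\cup A$.*

Fix such $X,A,\mathcal F$ with $\Delta=m^{1-\eta}$ and $0<\eta<1/K$. We specify $X$ and $\eta$ in Section IV-C. Members of $\mathcal F$ are called *roots*. We will reserve a graph $G$ such that $G$, together with any edge-disjoint roots, can be partitioned into blocks with no small stopping set. The construction uses auxiliary *new points*, which are later mapped into $\mathbb Z_m$.

### A. Tubes

We use graphs with half-edges, each attached to a single vertex. For a vertex set $Y$, let $\partial Y$ count the full edges leaving $Y$, and let $\operatorname{end}(Y)$ count the half-edges on $Y$.

**Lemma 1.** *There is $c_0>0$ with the following property. Let $a\ge b\ge0$, $a\ge1$ and $a\equiv b\pmod q$. There is a simple bipartite graph on $O(a)$ red and blue vertices, with $a$ red and $b$ blue half-edges, at most one per vertex, in which every degree is $q$, counting half-edges. Every non-empty $Y$ containing at most half the vertices satisfies*

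$$\partial Y\ge\max\{c_0|Y|,\ \operatorname{end}(Y),\ q-1\},\qquad \partial Y\ge K\ \text{ if }|Y|\ge2.\tag{1}$$

*Proof.* A large random $q$-regular bipartite graph has edge expansion at least a constant $2c_0\in(0,1)$ with high probability [15]. It has any prescribed constant girth with probability bounded away from zero [16].

Fix a large constant $\tau$. Take such an expander with girth at least $2\tau+2$, whose order is a sufficiently large constant multiple of $a$. Greedily choose $(a-b)/q$ blue vertices and $b$ edges at mutual distance at least $2\tau+2$. Delete these vertices and cut these edges. This leaves the required half-edges, at mutual distance at least $2\tau$.

Suppose $Y$ is connected. If $|Y|\le2\tau$, it is a tree with at most one half-edge, so $\partial Y\ge(q-2)|Y|+1$. This gives (1), because $2q-3\ge K$. If $|Y|>2\tau$, the balls of radius $\tau-1$ in $Y$ around its half-edges are disjoint, so $\operatorname{end}(Y)\le|Y|/\tau$. Hence $\partial Y\ge(2c_0-1/\tau)|Y|$, which gives (1) for large $\tau$.

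For general $Y$, sum over components and use $2(q-1)\ge K$. ■

A *tube* is specified by two *poles* $(\alpha,\beta)$, $a$ *positive ends* and $b$ *negative ends*, all distinct points. Take the graph of Lemma 1. Create a new *inner point* for each full edge, and identify the red and blue half-edges with the positive and negative ends, respectively. Each vertex then gives a set of $q$ points, called a *cell*.

In the state *on*, red cells are joined with $\alpha$ and blue cells with $\beta$ to form blocks. In the state *off*, the poles are exchanged. In either state no pair is covered twice. Both states cover all pairs within cells and all pairs between an inner point and a pole. They differ only as follows:

| | positive end $x$ | negative end $x'$ |
|---|---|---|
| on | $x\alpha$ | $x'\beta$ |
| off | $x\beta$ | $x'\alpha$ |

### B. Cascades

A point is *unique* in a list of sets if it lies in exactly one of them.

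**Lemma 2.** *There are $c_1,c_2\in(0,1)$ such that, for every large multiple $p$ of 5, there is a list of 5-subsets of $[p]$, formed by $O(1)$ partitions, with the following properties. The list consists of $2p$ groups of four sets, and of further sets called merging sets.*

1. *From any at most $2c_1p$ groups one can choose pairwise disjoint sets, one from each group.*
2. *Every set of more than $c_1p$ points contains a merging set.*
3. *Any $t\le c_2p$ members of the list have at least $t$ unique points.*

*Proof.* Use independent random ordered partitions. The parts of the first 40 partitions form the groups, according to a fixed rule.

When $z\le p/2$ prescribed positions are exposed in order, each repeats an earlier point with conditional probability at most $2z/p$. If there are $r$ repeats, at most $2r$ positions hold non-unique points.

The probability that some $t$ groups have at least $2t$ repeats is at most
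$$\binom{2p}{t}2^{20t}(40t/p)^{2t}\le(Ct/p)^t.$$
For small $c_1$, the sum over $t\le2c_1p$ is below $1/4$. With fewer than $2t$ repeats, one of the $4t$ sets consists entirely of unique points. Choose it, remove its group, and continue. This proves 1.

Fix a set of $\lceil c_1p\rceil$ points. In one partition, successively expose the part containing an unexposed point of this set. In each of the first $\lfloor c_1p/10\rfloor$ steps, the part lies inside the set with conditional probability at least $(c_1/3)^4$. Thus a large constant number of further partitions makes the failure probability at most $4^{-p}$. A union bound gives 2.

Finally, some $t$ members have at least $2t$ repeats with probability at most $\binom{O(p)}t2^{5t}(10t/p)^{2t}\le(C't/p)^t$. For small $c_2$ these bounds sum to less than $1/4$, which gives 3. ■

For a hypergraph with vertex weights $\omega$, write $\omega(e)=\sum_{v\in e}\omega(v)$.

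**Lemma 3.** *For every large $\ell$ there is a hypergraph $H$ with bounded degrees and edge sizes, integer vertex weights at least $K$, total edge weight $O(\ell\log\ell)$, and $\ell$ distinct singleton edges of weight $K$, called slots, such that:*

1. *for every set of slots, some perfect matching of $H$ contains exactly those slots;*
2. *for a constant $c_3>0$, any edges of total weight $W\le c_3\ell$ have unique vertices of total weight at least $W/12$.*

*Proof.* Take disjoint layers $V_0,\dots,V_J$. Let $|V_0|=\ell$, and let $|V_1|$ be the least number of the form $5\cdot2^u$ with $2c_1|V_1|\ge\ell$. Halve the size of each subsequent layer, stopping at a constant size for which Lemma 2 still holds. Vertices of $V_j$ have weight $K2^j$.

The slots are the singletons of $V_0$. On each $V_j$ with $j\ge1$, apply Lemma 2 and use the merging sets as edges. Assign a different group to each $v\in V_{j-1}$, and use its four sets, each enlarged by $v$, as edges. Finally, add all singletons of $V_J$. Each layer has weight $O(\ell)$, which gives the bound on the total edge weight.

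For 1, begin with the prescribed slots. Suppose at most $2c_1|V_j|$ vertices of $V_{j-1}$ remain uncovered, as is the case for $j=1$. Cover them by disjoint edges from their groups. Then add disjoint merging sets in $V_j$ as long as possible. At most $c_1|V_j|$ vertices of $V_j$ remain, so the process continues. The final singletons complete the matching.

For 2, choose $c_3$ small enough to exclude the final singletons, whose weight is $\Theta(\ell)$. Let $t_0$ count the chosen slots, and let $t_j$ count the chosen edges coming from Lemma 2 on $V_j$. For small $c_3$ we have $t_j\le c_2|V_j|$ when $j\ge1$. So every layer $V_j$ has at least $t_j-t_{j+1}$ unique vertices, where $t_{J+1}=0$. Their total weight is at least
$$K\sum_j2^j(t_j-t_{j+1})\ge\frac K2\sum_j2^jt_j\ge\frac W{12}.\qquad■$$

### C. Modules and Root Gadgets

Choose $\ell=\Theta(\Delta)$ with $m\ell\ge4K^2|\mathcal F|$. Note that $N=o(\ell)$. Fix a coloring $\chi:E(H)\to\mathbb Z_d$, with constant $d>q$, in which intersecting edges have different colors.

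**Modules.** There is one module for each $z\in\mathbb Z_m$. In module $z$, color $a\in\{0,\dots,d-1\}$ is identified with the point $z+a$. Each module has its own copy of the following objects.

- For each vertex $v$ of $H$, there are $\omega(v)$ disjoint *junctions*. A junction has new points $(t,a)$, where $t\in\mathbb Z_d$ and $a\in\{t,\dots,t+q-1\}\subset\mathbb Z_d$. We call $a$ the *label* of the point. The $q$ points with a given $t$ form a *junction cell*.
- For each edge $e$ and color $a\ne\chi(e)$, there is a tube $T_{e,a}$ with poles $(a,\chi(e))$. Its positive ends are the $q\omega(e)$ points of label $a$ in the junctions at the vertices of $e$. It has no negative ends.

A perfect matching of $H$ determines a state of the module. Tubes of matching edges are on, and the other tubes are off. Each junction cell at $v$ is joined with $\chi(e_v)$, where $e_v$ is the matching edge containing $v$.

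The covered pairs do not depend on the matching. To see this, take a junction point $x$ at $v$ with label $a$. Every non-matching edge $e\ni v$ with $\chi(e)\ne a$ joins $x$ to $\chi(e)$. Its junction cell joins $x$ to $\chi(e_v)$. If $\chi(e_v)\ne a$, the tube $T_{e_v,a}$ joins $x$ to $a$. Thus $x$ is joined exactly once to each color in

$$\{a\}\cup\{\chi(e):e\ni v\}.\tag{2}$$

For every slot $e$, distinguish the tube $T_{e,\chi(e)+1}$ and denote its poles by $(g,h)$. These are called the poles of the slot. Among all $m\ell$ slots, each point of $\mathbb Z_m$ occurs exactly $\ell$ times as $g$ and exactly $\ell$ times as $h$.

**Root gadgets.** For each root $R=\{r_1,\dots,r_K\}$, create new points $b_1,\dots,b_K$. Their set is called the *cap*. For each $i$, create $K$ *links*. Each link will be assigned its own slot, and thereby poles $(g,h)$.

- The *root tube* $T_i$ has poles $(r_i,b_i)$. Its positive ends are $b_1,\dots,b_{i-1},r_{i+1},\dots,r_K$ and the points $g$ of its $K$ links. Its negative ends are the points $h$ of these links.
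- For each link of $T_i$, the distinguished tube of its slot is built with an additional positive end $b_i$ and a negative end $r_i$. We call it the *link tube*.

Distinguished tubes of unassigned slots are omitted. Those slots will never be matched, so this only removes a fixed set of pairs.

The *gadget* of $R$ consists of its cap, root tubes and link tubes, and has bounded size. When $R$ is on, all these tubes are on and the cap is a block. When $R$ is off, they are all off and the cap is unused.

In both states, the four pairs between $\{r_i,b_i\}$ and $\{g,h\}$ are covered once: two by the root tube and two by the link tube. For $j<i$, the pair $r_ib_j$ is covered by $T_i$ when $R$ is on, and by $T_j$ when it is off. The pair $b_ib_j$ is covered by the cap when $R$ is on, and by $T_i$ when it is off. The pair $r_ir_j$ is covered only when $R$ is on.

Now let $\mathcal Q\subseteq\mathcal F$ be edge-disjoint. Turn on exactly the roots in $\mathcal Q$. In each module, use Lemma 3 to choose a perfect matching containing exactly the slots of their links. By (2) and the preceding paragraph, the resulting blocks cover exactly

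$$G\ \cup\ \bigcup_{R\in\mathcal Q}\binom R2,\tag{3}$$

where $G$ does not depend on $\mathcal Q$.

### D. Placing the Gadgets

There are at most $C_1m\ell\log\ell$ new points, each of bounded degree in $G$. Every point of $\mathbb Z_m$ has degree $O(\ell\log\ell)$ in $G$. The only edges of $G$ without a new point are the pairs $r_ig$ and $r_ih$. Algorithm 1 places $G$ in $\mathbb Z_m$.

```
Input: X, A, the root gadgets and the modules
Output: a slot for each link and a position for each new point
for each link, belonging to the point r of the root R, do
    Choose uniformly an unused slot whose poles g, h
      - avoid R and the poles of the earlier links of R, and
      - give pairs rg, rh that are not in X or A and not yet used.
end
for each new point x do
    Choose uniformly a position in Z_m that
      - holds fewer than 4 C_1 l log l new points,
      - differs from the position of every placed point that is
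        adjacent to x in G or shares a new neighbor with x, and
      - forms, with each placed neighbor of x, a pair that is
        not in X or A and not yet used.
end
```

Algorithm 1: Placing the reserved graph. Points of $\mathbb Z_m$ count as placed from the start, and `l` denotes $\ell$.

In the first loop, at most $m\ell/4$ slots are used. The other restrictions exclude $O(\ell)$ poles, hence $O(\ell^2)=o(m\ell)$ slots. In the second loop, at most $m/4$ positions are full. The used pairs have maximum degree $O(\ell\log\ell)=o(m)$, so the other restrictions exclude $o(m)$ positions.

At least half the choices are therefore always available. For any prescribed slots of $a$ links and positions of $b$ new points,

$$\Pr(\text{all the prescriptions hold})\le\left(\frac2{m\ell}\right)^a\left(\frac2m\right)^b.\tag{4}$$

The restrictions ensure that the edges of $G$ map to distinct pairs outside $X\cup A$. In particular, every block maps to a $K$-set, and the placed blocks partition (3).

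## IV. The Worst-Case Analysis

### A. Loose Variables

From now on, caps also count as cells. A *gadget block* is a cap, or another cell joined with one of its boundedly many possible poles or colors. Every state uses at most one block per cell.

Before the new points are placed, call two cells *adjacent* if they share a new point or belong to the same root gadget. For each slot assignment, this graph has bounded degree. A *piece* is a connected set of cells, with a block chosen for each. Its *loose variables* are:

1. the position of each new point that lies in exactly one of its blocks;
2. the pole $g$ of each link for which the root-tube cell with end $g$ is in the piece, but no cell of the link tube is.

In a stopping set, every loose variable must coincide with a point of another block. The next lemma shows that many such coincidences are needed.

**Lemma 4.** *There is $c_4>0$ such that every piece with $2\le t\le N$ cells has at least $\max\{K,c_4t\}$ loose variables.*

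*Proof.* Let $f$ be their number. Call a tube *heavy* if the piece contains more than half its cells, and *light* otherwise. Let $Y_T$ be the set of cells of $T$ missing from the piece if $T$ is heavy, and the set present if $T$ is light. The number of unique inner points is $I=\sum_T\partial Y_T\le f$.

Round the piece by completing its heavy tubes and deleting its light tubes. By (1), this changes at most $\sum_T\operatorname{end}(Y_T)\le I$ incidences with junction points. Hence, if the rounded set has $U$ unique junction points, then

$$f\ge I+(U-I)=U.\tag{5}$$

Call an edge of $H$, in any module, heavy if one of its tubes is heavy. Let $W$ be the total weight of the heavy edges. A tube of $e$ has at least $\omega(e)$ cells, so $W\le2t=o(\ell)$. Thus Lemma 3 applies in each module.

Suppose $v$ lies in exactly one heavy edge $e$. Let $D$ be the set of colors $a$ for which $T_{e,a}$ is heavy. It is non-empty and omits $\chi(e)$. If a junction at $v$ had no unique point after rounding, then each of its cells would be present exactly when any given label in that cell belongs to $D$. Consecutive labels share a cell, so $D$ would be all of $\mathbb Z_d$, a contradiction. Every junction at $v$ therefore contributes to $U$. Consequently,

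$$f\ge W/12,\qquad f\ge K\ \text{ if }W>0.\tag{6}$$

Next, consider a link of a heavy root tube $T$. If its $g$-cell is missing, charge the link to a unique inner point of $T$; these charges can be made distinct by (1). Otherwise there are three possibilities:

- The link tube has no cell in the piece, which gives a loose variable of type 2.
- It is light and has a cell in the piece, which gives a unique inner point.
- It is heavy, which gives a heavy slot.

All charges are distinct, so

$$K\cdot\#\{\text{heavy root tubes}\}\le f+W.\tag{7}$$

We can now bound $t$. Light tubes contribute at most $I/c_0$ cells. Tubes of heavy edges, and junctions at their vertices, contribute $O(W)$ cells. Every other junction cell contributes $q$ to $U$. Heavy root tubes contribute $O(f)$ cells by (6) and (7). Each cap has another cell of its gadget in the piece, since $t\ge2$. Thus $t=O(f)$.

It remains to show that $f\ge K$. By (6) and (7), we may assume all tubes are light. If the piece has at least two tube cells, then (1) and $2(q-1)\ge K$ suffice. Junction cells and caps are mutually non-adjacent, so otherwise it has exactly one tube cell, together with a junction cell or a cap. The tube cell gives at least $q-1$ unique inner points. Its block contains at most one point of a junction cell and at most two points of a cap. So there are at least $q-1$ further loose variables. ■

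### B. Excluding Small Stopping Sets

Let $\mathcal A_0,\dots,\mathcal A_\lambda$ be random families, independent of each other and of Algorithm 1. Each contains every $K$-subset of $\mathbb Z_m$ independently with probability

$$\rho=m^{2-K+\varepsilon/2}.$$

**Lemma 5.** *With probability $1-o(1)$, no stopping set of size at most $N$ can be formed from members of these families and placed gadget blocks, using at most one block per cell. Members of different families count as different blocks.*

*Proof.* We bound the expected number of such sets of size $s\le N$. Split the gadget blocks into connected pieces, and regard each member of an $\mathcal A_i$ as a piece of size one. Different pieces involve different new points and different links. Hence the bounds in (4), and the factors $\rho$, multiply over pieces. We refer to these bounds as *weights*.

*Pieces of size one.* For these we treat all $K$ points as loose variables. We claim that the total weight of the ways to obtain a given $K$-tuple is $O(\rho)$. This is clear for the families $\mathcal A_i$.

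Module blocks outside root gadgets have one point of $\mathbb Z_m$ and $K-1$ new points. They contribute $O(\ell\log\ell)(2/m)^{K-1}=O(m^{2-K})$.

A block of a root gadget contains $j\le2$ points of its root, and there are $O(m^{2-j})$ roots through $j$ given points. Its other points are new, except for at most one pole of a link. Each new point costs $2/m$. A prescribed pole also costs $2/m$, after summing over the $\ell$ compatible slots. The total is again $O(m^{2-K})$, which proves the claim.

*Pieces of size $t\ge2$.* Specify the cells, their blocks, the positions of the non-loose new points, and the slots of all involved links except those giving variables of type 2. The total weight of these specifications is at most $m^2C^t$.

To see this, start from one of the at most $m^2$ cells and explore the piece. Each step has boundedly many choices, unless it involves a link not met before. If that link is reached from its gadget, or is met in the starting cell, there are $m\ell$ choices for its slot. If it is reached from a junction, the slot is known and there are at most $m\ell$ choices for the link. In both cases the weight $2/(m\ell)$ compensates for the choice. Each non-loose position contributes $m\cdot2/m=2$.

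Once the specification is fixed, prescribing each loose variable has weight $2/m$.

*Coincidences.* Suppose there are $f\le Ks$ loose variables in all. The specifications determine at most $Ks$ other points. The only remaining points are poles $h$ of links with a loose $g$, and each is within cyclic distance $d$ of that $g$ and distinct from it. In a stopping set, each loose variable is therefore within distance $d$ of another loose variable or of a determined point.

Every graph without isolated vertices has a dominating set containing at most half its vertices. So we can select at most $f/2$ variables such that each of the others has $O(s)$ possible values once the selected values are known. The number of possible assignments is at most

$$2^f\bigl(m\cdot O(s)\bigr)^{f/2}\le(m\theta/2)^f,\qquad\theta=C'\sqrt{s/m}.$$

*Summation.* By Lemma 4, a piece of size $t$ now contributes at most $w_t$, where

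$$w_1=O(m^{2+\varepsilon/2}\theta^K),\qquad w_t=m^2C^t\theta^{\max\{K,c_4t\}}\quad(t\ge2).$$

Put $z=\log m$. Since $\theta$ is at most a fixed negative power of $m$, for large $m$ we have

$$\sum_tw_tz^t\le m^{2+\varepsilon}(s/m)^{K/2}\le s\,m^{\varepsilon-(K-2)\varepsilon/2}\le s.$$

The second inequality uses $s\le m^{\gamma-\varepsilon}$. The expected number of stopping sets of size $s$ is thus at most

$$\sum_{\nu\ge1}\frac1{\nu!}\sum_{t_1+\dots+t_\nu=s}\prod_iw_{t_i}\le z^{-s}\exp\Bigl(\sum_tw_tz^t\Bigr)\le\left(\frac e{\log m}\right)^s.$$

The sum over $s\ge1$ is $o(1)$. ■

### C. Completing the Design

The remaining steps follow the usual scheme of an approximate decomposition with reserves [9], [12]. We use three known results.

**Theorem B** (regularity boosting [17], in the form used in [12]). *If a graph on $m$ points has minimum degree $(1-o(1))m$, it has a family of $K$-cliques in which every edge lies in $(1/2\pm m^{-1/3})\binom{m-2}{K-2}$ members.*

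**Theorem C** (a special case of Ehard, Glock and Joos [18]). *For each $\kappa\ge2$ there is $\delta>0$ such that the following holds for large $D$. Consider a $\kappa$-uniform hypergraph with degrees at most $D$, codegrees at most $D^{1/2}$, and at most $\exp(D^{\delta^2})$ edges. Given at most $\exp(D^{\delta^2})$ edge sets $E_i$, each of size at least $D^{3/2}$, some matching contains $(1\pm D^{-\delta})|E_i|/D$ edges of every $E_i$.*

**Theorem D** (Haxell [19]). *If the vertices of a graph of maximum degree $D\ge1$ are partitioned into classes of size at least $2D$, some independent set meets every class.*

*Proof of Theorem 1.* Put $\kappa=\binom K2$.

First consider any graph of minimum degree $(1-o(1))m$ chosen independently of $\mathcal A_i$. Intersect the family of Theorem B with $\mathcal A_i$. By Chernoff's bound, with probability $1-o(1)$ every edge lies in $(1\pm D^{-1/3})D$ remaining cliques, where $D=\Theta(m^{\varepsilon/2})$, and any two edges lie in at most $\log m$.

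Apply Theorem C, viewing each clique as a set of $\kappa$ pairs and taking the cliques through each point as the sets $E_i$. We obtain edge-disjoint members of $\mathcal A_i$ whose uncovered graph has maximum degree at most $m^{1-\zeta}$. Here $\zeta\in(0,\varepsilon/2)$ depends only on $K$ and $\varepsilon$.

Set $\eta=\zeta/(2\kappa)$. Choose $X$ of maximum degree at most $m^{1-\eta}$ such that every pair lies in $\Omega(m^{K-2-\zeta/2})$ $K$-sets whose other pairs all belong to $X$. A random graph of density $m^{-\eta}/2$ has these properties, by Chernoff's bound for the common neighborhoods of at most $K-1$ points.

Obtain $A$ and $\mathcal F$ from Theorem A, and place $G$ by Algorithm 1. Take $\lambda$ copies of the complete graph, and remove $X\cup A\cup G$ from the first. Apply the preceding packing argument to copy $i$ using $\mathcal A_i$. The uncovered edges form a multigraph $Y$ of maximum degree $O(m^{1-\zeta})$.

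A *candidate* for an edge of $Y$ is a member of $\mathcal A_0$ that contains it and whose other pairs lie in $X$. We say that the candidate *uses* those other pairs. For a fixed pair of $X$, there are $O(m^{K-2-\zeta})$ choices of an edge of $Y$ on a different pair and a $K$-set containing both. Each $K$-set occurs in boundedly many choices. Hence, with probability $1-o(1)$:

- every edge of $Y$ has $\Omega(m^{\varepsilon/2-\zeta/2})$ candidates;
- every pair of $X$ is used by $O(m^{\varepsilon/2-\zeta})$ candidates.

By Theorem D, we can choose a candidate for every edge of $Y$ so that no pair of $X$ is used twice.

Let $L$ be the unused part of $X$. Everything except $L\cup A\cup G$ has now been partitioned into blocks. Both $A$ and $G$ are divisible, by taking $L=\emptyset$ in Theorem A and $\mathcal Q=\emptyset$ in (3). Since $m$ is admissible, $L$ is divisible as well.

Theorem A gives roots $\mathcal Q$ that partition $L\cup A$. By (3), the corresponding gadget blocks partition $L\cup A\cup G$. This completes a BIBD made of members of the $\mathcal A_i$ and at most one gadget block per cell. With probability $1-o(1)$, all the steps succeed and the conclusion of Lemma 5 holds. The design then has no stopping set of size at most $N$. ■

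## V. Conclusion

For every fixed block size $K\ge5$ and every fixed index, block designs of all large admissible orders attain the stopping-distance exponent $(K-4)/(K-2)$. This is the largest exponent possible for matrices of their size and column weight, and it determines, up to a factor $m^{o(1)}$, the sparsity that peeling can guarantee on every support. The result is asymptotic and existential. Finding explicit designs with this property, and removing the factor $m^{o(1)}$, are not addressed here.

## References

[1] A. Abdolhosseini Moghadam and H. Radha, "Complex randomness-in-structured projections for compressed sensing," Technical Report, Michigan State University.

[2] C. Di, D. Proietti, I. E. Telatar, T. Richardson and R. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," IEEE Trans. Inf. Theory, 2002.

[3] N. Kashyap and A. Vardy, "Stopping sets in codes from designs," Proc. ISIT, 2003.

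[4] C. J. Colbourn and Y. Fujiwara, "Small stopping sets in Steiner triple systems," Cryptography and Communications, 2009.

[5] R. M. Wilson, "An existence theory for pairwise balanced designs III," J. Combin. Theory Ser. A, 1975.

[6] M. Kwan, A. Sah, M. Sawhney and M. Simkin, "High-girth Steiner triple systems," Ann. of Math., 2024.

[7] M. Delcourt and L. Postle, "Proof of the high girth existence conjecture via refined absorption," arXiv:2402.17856.

[8] S. Glock, F. Joos, J. Kim, M. Kühn and L. Lichev, "Conflict-free hypergraph matchings," arXiv:2205.05564.

[9] M. Delcourt, T. Kelly and L. Postle, "Thresholds for $(n,q,2)$-Steiner systems via refined absorption," arXiv:2402.17858.

[10] V. Guruswami, P. K. Kothari and P. Manohar, "Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random," Proc. STOC, 2022.

[11] J.-T. Hsieh, P. K. Kothari and S. Mohanty, "A simple and sharper proof of the hypergraph Moore bound," Proc. SODA, 2023.

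[12] M. Delcourt and L. Postle, "Refined absorption: a new proof of the existence conjecture," arXiv:2402.17855.

[13] R. Montgomery, "Spanning trees in random graphs," Adv. Math., 2019.

[14] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," IEEE Trans. Inf. Theory, 1996.

[15] G. Brito, I. Dumitriu and K. D. Harris, "Spectral gap in random bipartite biregular graphs and applications," Combin. Probab. Comput., 2022.

[16] B. D. McKay, N. C. Wormald and B. Wysocka, "Short cycles in random regular graphs," Electron. J. Combin., 2004.

[17] S. Glock, D. Kühn, A. Lo and D. Osthus, "The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$," Mem. Amer. Math. Soc., 2023.

[18] S. Ehard, S. Glock and F. Joos, "Pseudorandom hypergraph matchings," Combin. Probab. Comput., 2020.

[19] P. E. Haxell, "A note on vertex list colouring," Combin. Probab. Comput., 2001.
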